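# A Sharp Threshold for Root-n Estimation of Multi-Period Lorenz Curves from Left Truncated and Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary sequence of incomes with marginal distribution $F$ is left truncated by independent thresholds with unknown distribution $G$. The $n$ surviving pairs are recorded in order, without their dates or the number of lost pairs. We determine when the Lorenz curve of the total income of $k\ge2$ consecutive periods can be estimated at the root-$n$ rate, uniformly near the true model. We assume fast strong mixing, a joint law of past and future within constant factors of the product law, and a moment of order greater than two. Both distributions are continuous, $F$ has interval support, and the support of $G$ starts no later than that of $F$ and ends inside it.

The answer depends on one number, the exponential growth rate $\rho$ of $E\prod_{i\le m}\{1/G(X_i)-1\}$. If $\rho<1$, an explicit estimator attains the root-$n$ rate, and its Lorenz process on $[0,1]$ satisfies a central limit theorem, a strong Gaussian approximation and a law of the iterated logarithm. If $\rho\ge1$, every estimator loses a power of $n$ on every neighbourhood of the model. At an independent sequence the criterion is $\int dF/G<2$.

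**Keywords:** Income mobility; Lorenz curve; Minimax lower bound; Strong Gaussian approximation; Truncated data

## Introduction

The *Lorenz curve* of a nonnegative random variable is its integrated quantile function divided by its mean (Gastwirth [9]). When incomes $X_1,X_2,\dots$ with mean $\mu$ arrive in successive periods, the curve of a single period cannot separate lasting inequality from transient fluctuation. Shorrocks [17] therefore measured mobility by the fall in inequality as the accounting period grows. The relevant object is the *$k$-period Lorenz curve*

$$L_k(p)=\frac1{k\mu}\int_0^pQ_k(u)\,du,\qquad 0\le p\le1,$$

where $Q_k$ is the quantile function of $S=X_1+\dots+X_k$.

For complete independent samples, Goldie [10] and Csörgő et al. [5] developed the asymptotic theory of the empirical Lorenz curve. Csörgő and Yu [6] treated mixing sequences, and Tse [19] treated truncated and censored samples. Bolbolian Ghalibaf et al. [2] combined left truncation with strong mixing, and studied consistency, strong approximation and the law of the iterated logarithm (LIL) for a trimmed one-period curve. The theory for truncated data rests on the product-limit estimator of Lynden-Bell [12]. For independent data, with income distribution $F$ and threshold distribution $G$, Woodroofe [20] and Stute and Wang [18] obtained its root-$n$ behaviour under the condition

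$$W:=\int\frac{dF}{G}<\infty. \tag{1.1}$$

These results on truncation concern the marginal law. For $k\ge2$ the dependence itself has to be estimated, and truncation conceals it, because neighbours in the record need not be neighbours in time. We give a necessary and sufficient condition for root-$n$ estimation in this problem, under Assumptions A–C below. Near an independent sequence, (1.1) must be strengthened to exactly $W<2$, for every $k\ge2$.

The closest earlier work concerns losses that do not depend on the data. Shapiro and Silverman [16] studied recovery of a spectrum from random sampling. Chen et al. [4] recovered subword counts of a binary string from independent copies with random deletions. They used a generating function in the number of skipped letters, inverted by a Taylor series when the deletion probability is below $1/2$. We borrow this device. For the related problem of lossy population recovery, Polyanskiy et al. [14], following Moitra and Saks [13], found by complex analysis that the parametric rate ends at erasure probability $1/2$. Our Theorem 5 adapts their extrapolation idea.

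Under truncation the loss probability is unknown, depends on the unseen value, and may approach one. In addition, only one dependent trajectory is available. Our main task is to find what replaces the threshold $1/2$ in this setting, and to prove both sides of it.

Let $\{X_i,i\in\mathbb Z\}$ be stationary and nonnegative, with law $P$ and marginal distribution function (df) $F$. Write $P_m$ for the law of $(X_1,\dots,X_m)$. Let $\{T_i\}$ be nonnegative and i.i.d. with df $G$, independent of $\{X_i\}$. Among the indices $1\le i\le N$, the pairs with $T_i\le X_i$ are recorded in their original order as

$$(X_1^*,T_1^*),\dots,(X_n^*,T_n^*).$$

As in [2], $N$ is unknown. An *estimator* is a measurable function of this list alone. Under our assumptions $n/N\to\gamma:=\int G\,dF>0$, so rates in $n$ and in $N$ agree. We fix $k\ge2$ throughout.

The product-limit estimator of $G$ is

$$\hat G(x)=\prod_{j:\,T_j^*>x}\Big(1-\frac1{R(T_j^*)}\Big),\qquad R(t)=\#\{j:T_j^*\le t\le X_j^*\}.$$

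The letters $I,J$ always denote sets of $k$ integers, and $J^\circ$ is the set of integers between $\min J$ and $\max J$ that are not in $J$. Put

$$\hat f(t)=\sum_{J\subset\{1,\dots,n\}}1\Big\{\sum_{j\in J}X_j^*>t\Big\}\prod_{j\in J}\frac1{\hat G(X_j^*)}\prod_{j\in J^\circ}\Big(1-\frac1{\hat G(X_j^*)}\Big),\qquad t\ge-1. \tag{1.2}$$

The alternating weights remove the contribution of records that are not true neighbours. The function $\hat f$ estimates $Nf_0$, where $f_0(t)=\Pr(S>t)$, and its value on $[-1,0)$ estimates $N$. Define

$$\mathcal L(f)(p)=\frac{\sup_{t\ge0}\big\{\int_0^tf-(1-p)\,t\int_{-1}^0f\big\}}{\int_0^\infty f},\qquad \hat L_k=\mathcal L(\hat f). \tag{1.3}$$

We set the estimator to zero if some $\hat G(X_j^*)$ vanishes, or if $\int_{-1}^0\hat f$ or $\int_0^\infty\hat f$ is not positive. Multiplying $f$ by a positive constant does not change $\mathcal L(f)$, and $\mathcal L(f_0)=L_k$ (Lemma 4).

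**Definition 1.** The strong mixing coefficient $\alpha(m)$ is the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over $E\in\sigma(X_i,i\le0)$ and $E'\in\sigma(X_i,i\ge m)$.

Write $a_F,b_F$ and $a_G,b_G$ for the endpoints of the supports. We use three assumptions.

**A.** $\alpha(m)\le K\exp\{-(\log m)^{1+\nu}\}$ for all $m\ge1$, for some $K,\nu>0$.

**B.** $B^{-1}P_l\otimes P_m\le P_{l+m}\le B\,P_l\otimes P_m$ for all $l,m\ge1$, for some $B\ge1$.

**C.** $F$ and $G$ are continuous, the support of $F$ is an interval, $a_G\le a_F<b_G<b_F\le\infty$, and $EX_1^b<\infty$ for some $b>2$.

Assumption A is that of [2]. Assumption B is an additional restriction, which reads $\psi^*(1)<\infty$ and $\psi'(1)>0$ in the notation of [3]. Both hold for Markov chains whose transition density with respect to the stationary law is bounded above and away from zero, and for hidden Markov models driven by such chains. Assumption C allows $G(a_F)=0$.

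## Results

Let $r=(1-G)/G$, so that $r(x)$ is the odds that an income $x$ is lost. Define

$$\rho=\lim_{m\to\infty}\Big(E\prod_{i=1}^mr(X_i)\Big)^{1/m}. \tag{2.1}$$

By Lemma 1 of the Appendix, the limit exists, and it is finite exactly when $W<\infty$. For an independent sequence, $\rho=W-1$.

For $\delta>0$, let $\mathcal U_\delta$ consist of the pairs $(P',G')$ in which $P'$ is a stationary law satisfying A and B with constants $2K$ and $2B$, $G'$ is a continuous df with odds $r'$, and

$$(1+\delta)^{-m}P_m\le P_m'\le(1+\delta)^mP_m\quad(m\ge1),\qquad (1+\delta)^{-1}r\le r'\le(1+\delta)r.$$

Every such pair satisfies C. An estimator $\tilde L$ *attains the rate $N^{-\kappa}$ on a set $\mathcal U$* if

$$\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{(P',G')\in\mathcal U}\Pr\nolimits_{P',G'}\big(N^\kappa\|\tilde L-L_k(P')\|_\infty>M\big)=0.$$

**Theorem 1.** Under A–C, if $\rho<1$, then $\hat L_k$ attains the rate $N^{-1/2}$ on $\mathcal U_\delta$ for all sufficiently small $\delta$.

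**Proof.** Apply Lemma 3 with $\mathcal Z=\{0\}$, and then the Lipschitz bound in Lemma 4. □

To describe the limit process, put

$$Y_i=\frac{1\{T_i\le X_i\}}{G(X_i)},\qquad S_I=\sum_{i\in I}X_i,\qquad h(s)=1_{[-1,s)},\qquad H=G(1-F).$$

The estimation of $G$ contributes the bounded, centred functions

$$\xi_i(x)=-G(x)\Big\{\frac{1\{x<T_i\le X_i\}}{H(T_i)}-\int_x^\infty\frac{1\{T_i\le u\le X_i\}}{H(u)G(u)}\,dG(u)\Big\}.$$

For a bounded function $w$, let

$$\mathcal Aw=\sum_{j=1}^kE\Big[\frac{w(X_j)}{G(X_j)}h(S)\Big]-\sum_{j=2}^kE\Big[\frac{w(X_j)}{G(X_j)}h(S+X_{k+1}-X_j)\Big].$$

Define

$$\zeta_i=\sum_{I:\,\max I=i}h(S_I)\prod_{j\in I}Y_j\prod_{j\in I^\circ}(1-Y_j)-f_0-\mathcal A\xi_i. \tag{2.2}$$

Finally, for $e\in L^1[-1,\infty)$, put

$$\dot M_e(t)=\int_0^te-\int_{-1}^0e\int_0^tf_0,\qquad \mathcal L'e(p)=\frac{\dot M_e(Q_k(p))-L_k(p)\dot M_e(\infty)}{k\mu},$$

with $Q_k(0)=ka_F$ and $Q_k(1)=kb_F$.

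**Theorem 2.** Under A–C, if $\rho<1$, then $l_N=\sqrt N(\hat L_k-L_k)$ converges weakly in $C[0,1]$ to a centred Gaussian process $\mathbb L$ with covariance

$$E\,\mathbb L(p)\mathbb L(p')=\sum_{i\in\mathbb Z}E\big[\mathcal L'\zeta_0(p)\,\mathcal L'\zeta_i(p')\big].$$

On an enlarged probability space there are independent copies $\mathbb L_i$ of $\mathbb L$ such that

$$\Big\|l_N-N^{-1/2}\sum_{i=1}^N\mathbb L_i\Big\|_\infty=o\big(\sqrt{\log\log N}\big)\quad\text{a.s.} \tag{2.3}$$

**Proof.** This is given in the Appendix. □

**Theorem 3.** Under the conditions of Theorem 2, the sequence $l_N/\sqrt{2\log\log N}$ is almost surely relatively compact in $C[0,1]$. Its limit set is the unit ball of the reproducing kernel Hilbert space of $\mathbb L$.

**Proof.** Combine (2.3) with the compact LIL for i.i.d. Gaussian vectors in a separable Banach space [11, Chapter 8]. □

The next theorem shows that no other estimator can dispense with the condition $\rho<1$.

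**Theorem 4.** Under A–C, let $1\le\rho\le\infty$. For every $\delta>0$ there is a $\kappa<1/2$ such that no estimator attains the rate $N^{-\kappa}$ on $\mathcal U_\delta$. If $\rho>1$, this remains true on the subset of $\mathcal U_\delta$ where the marginal is $F$ and $G'=G$.

**Proof.** This is given in the Appendix. □

Theorems 1 and 4 together give the main result.

**Corollary.** Under A–C, the rate $N^{-1/2}$ is attainable on some neighbourhood $\mathcal U_\delta$ if and only if $\rho<1$. If $P$ is the law of an independent sequence, this condition is $\int dF/G<2$.

Above the threshold, Woodroofe's condition still guarantees a polynomial rate. Put

$$\bar\rho=\operatorname{ess\,sup}E[r(X_1)\mid X_0,X_{-1},\dots].$$

Then $\rho\le\bar\rho\le B(W-1)$, and $\bar\rho=W-1$ for an independent sequence.

**Theorem 5.** Under A–C, suppose that $W<\infty$ and $\rho\ge1$. For every $0<\kappa<1/(2\bar\rho)$, some estimator attains the rate $N^{-\kappa}$ on $\mathcal U_\delta$ for all sufficiently small $\delta$.

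**Proof.** This is given in the Appendix. □

**Example.** Take an independent sequence and $G=\min(1,F/c)^\theta$, with $c,\theta\in(0,1)$. Then $W=1+c\theta/(1-\theta)$, so root-$n$ estimation is possible exactly when $\theta<1/(1+c)$. It can thus be possible although the retention probability $G(x)$ vanishes at $a_F$. It can also be impossible although the lost fraction $c\theta/(1+\theta)$ is arbitrarily small. What matters is whether the *harmonic mean* of the retention probability exceeds $1/2$.

**Remark.** We do not determine the exact exponent when $\rho\ge1$. The alternatives used for Theorem 4 need not be Markov, so that theorem makes no claim about a model known to be Markov or parametric.

## Appendix

Assumptions A–C are in force, and $C,c$ denote positive constants. We argue in two *modes*. In the first, $a_N=N^{-1/2}$ and the symbols $O,o$ hold in probability. In the second, $a_N=(2\log\log N/N)^{1/2}$ and they hold almost surely. Statements *uniform on $\mathcal U_\delta$* refer to the first mode, with $\delta\le1$ and all quantities computed under the pair considered.

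Call a sequence $w_N$ of random bounded functions on a compact interval *compact* if, in the supremum norm, it is asymptotically tight with continuous limits (first mode), or a.s. relatively compact with continuous limit points (second mode). Approximation by finite nets gives the following principle.

**(P)** Let $\mathcal T_N$ be random linear maps with a.s. bounded norms, such that $\mathcal T_Nw\to0$ a.s. for each continuous $w$. Then $\mathcal T_Nw_N=o(1)$ for every compact sequence $w_N$.

We use three published results.

**(F1)** (Berkes and Philipp [1].) For a stationary real sequence with continuous df and $\alpha(m)=O(m^{-8})$, the centred empirical df divided by $a_N$ is compact in both modes.

**(F2)** (Shao [15].) If a centred stationary real sequence $Z_i$ has maximal correlation coefficients at most $Cm^{-2}$, then $E(\sum_{i\le N}Z_i)^4\le C'\{N^2(EZ_1^2)^2+NEZ_1^4\}$, where $C'$ depends only on $C$.

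**(F3)** (Cuny [7, 8].) Let $\zeta_i$ be a centred, square integrable, stationary sequence in a separable Hilbert space, adapted to the filtration $\mathcal F_i$ of an ergodic stationary process. Suppose that $\sum_{j\ge1}\|E(\zeta_j\mid\mathcal F_0)\|_2<\infty$. Then $N^{-1/2}\sum_{i\le N}\zeta_i$ converges weakly to a Gaussian vector $\Gamma$ with the long-run covariance. On an enlarged space, $\|\sum_{i\le N}(\zeta_i-\Gamma_i)\|=o(\sqrt{N\log\log N})$ a.s. for independent copies $\Gamma_i$ of $\Gamma$.

**Lemma 1.** (a) For measurable $w\ge0$, let $e_m(w)=E\prod_{i=1}^mw(X_i)$. The limit $\varrho(w)=\lim_me_m(w)^{1/m}$ exists in $[0,\infty]$, and

$$B^{-1}\varrho(w)^m\le e_m(w)\le B\varrho(w)^m. \tag{3.1}$$

The functional $\varrho$ is continuous along increasing sequences and in $L^1(F)$.

(b) Let $Z,Z'$ be centred, square integrable, Hilbert-valued functions of the pairs $(X_i,T_i)$ with $i\le0$ and $i\ge m\ge1$, respectively. Then

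$$|E\langle Z,Z'\rangle|\le4\sqrt{B\alpha(m)}\,\|Z\|_2\|Z'\|_2.$$

**Proof.** (a) The cases $e_1=0$ and $e_1=\infty$ follow directly from B. Otherwise $Be_m$ is submultiplicative and $e_m/B$ is supermultiplicative, and Fekete's lemma gives (3.1). Each $e_m$ has the stated continuity properties, because $P_m\le B^mF^{\otimes m}$. They pass to $\varrho$, since it lies within a factor $B^{1/m}$ of $e_m^{1/m}$.

(b) Conditioning on $X=\{X_i\}$ and expanding in a basis reduce the claim to scalar functions of $X$. The covariance form has norm at most $16\alpha(m)$ on complex $L^\infty\times L^\infty$. By B it has norm at most $B$ on $L^1\times L^1$. The Riesz–Thorin theorem gives the bound on $L^2\times L^2$. □

In particular, the mixing hypotheses of (F1) and (F2) hold for functions of $(X_i,T_i)$. Write $\bar\xi_N=N^{-1}\sum_{i\le N}\xi_i$.

**Lemma 2.** Suppose that $W<\infty$. In both modes, and uniformly on $\mathcal U_\delta$,

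$$\max_{j\le n}\Big|\frac{\hat G(X_j^*)}{G(X_j^*)}-1\Big|=o(1),\qquad\max_{j\le n}|\hat G(X_j^*)-G(X_j^*)|=O(a_N). \tag{3.2}$$

In both modes, $\|\bar\xi_N\|_\infty=O(a_N)$. Also, for each $x_0\in(a_F,b_G)$, the sequence $\bar\xi_N/a_N$ is compact on $[x_0,b_G]$, and

$$\sup_{x\ge x_0}|\hat G(x)-G(x)-\bar\xi_N(x)|=o(a_N). \tag{3.3}$$

**Proof.** Beyond $b_G$ we have $\hat G=G=1$ and $\bar\xi_N=0$. We therefore work on $[0,b_G]$, where $cG\le H\le G$. Put

$$F_N^*(x)=\frac1N\sum_{i\le N}1\{T_i\le X_i\le x\},\qquad G_N^*(x)=\frac1N\sum_{i\le N}1\{T_i\le\min(x,X_i)\},$$

and let $F^*,G^*$ be their expectations. Then $H_N:=R/N=G_N^*-F_N^*(\cdot-)$, $H=G^*-F^*$ and $dG^*=(1-F)\,dG$. Let $F_N$ be the empirical df of $X_1,\dots,X_N$, and set

$$d_N=\sup_{[0,b_G]}\big(|F_N^*-F^*|+|G_N^*-G^*|+|F_N-F|\big).$$

On $[0,b_G]$, both $F_N^*$ and $G_N^*$ are empirical dfs of continuously distributed variables: assign a lost pair the value $b_G+1+X_i$. By (F1), the three differences divided by $a_N$ are compact, and $d_N=O(a_N)$.

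For uniformity, transform the variables to be uniform on $[0,1]$. By (F2), the largest centred count among the $2^j\le2N$ dyadic intervals of level $j$ has $L^4$ norm at most $C\sqrt N\,2^{-j/4}$. Summing over $j$ and using monotonicity at the last level gives $\|d_N\|_4\le CN^{-1/2}$ on $\mathcal U_\delta$.

Since $EY_1^2=W<\infty$, almost surely $\max_{i\le N}Y_i\le\sqrt N$ for large $N$. The probability of this event tends to one uniformly, because $Y_1^2$ is uniformly integrable over $\mathcal U_\delta$. It thus suffices to prove (3.2) on

$$\mathcal X_N=\{x\le b_G:G(x)\ge N^{-1/2}\}.$$

Given $X$, the variables $NF_N^*(x)$ and $NG_N^*(x)$ are sums of independent indicators. Their conditional means are at most $NG(x)$. By integration by parts, these means differ from $NF^*(x)$ and $NG^*(x)$ by at most $2NG(x)d_N$. For $x\in\mathcal X_N$, Bernstein's inequality bounds the probability of a deviation $N^{4/5}G(x)$ from the conditional mean by $2\exp(-cN^{1/10})$. Apply this at the points $X_i$ in $\mathcal X_N$ and on a grid of $G$-mesh $1/N$, and use monotonicity in between. We obtain

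$$|H_N-H|+|G_N^*-G^*|\le C\min(d_N,N^{-1/5}G)\quad\text{on }\mathcal X_N, \tag{3.4}$$

both for all large $N$ almost surely, and with probability tending to one uniformly. In particular, $H_N\ge cG$ and $G_N^*\le2G$ there.

Now compare

$$-\log G(x)=\int_{(x,b_G]}\frac{dG^*}H,\qquad-\log\hat G(x)=\int_{(x,b_G]}\Big\{\frac1{H_N}+O\Big(\frac1{NH_N^2}\Big)\Big\}dG_N^*.$$

Split $(x,b_G]$ into dyadic blocks on which $g\le G\le2g$. Such a block has $G_N^*$-mass $O(g)$, and $1/H$ has supremum and variation $O(1/g)$ on it. By (3.4) and integration by parts, the block contributes at most $Cg^{-1}\{\min(d_N,N^{-1/5}g)+N^{-1}\}$ to the difference. Hence

$$\Big|\log\frac{\hat G(x)}{G(x)}\Big|\le C\min\Big\{\frac{d_N+N^{-1}}{G(x)},\ N^{-1/5}\log N\Big\},$$

which proves (3.2).

Next,

$$\bar\xi_N(x)=-G(x)\Big\{\int_{(x,b_G]}\frac{d(G_N^*-G^*)}H-\int_{(x,b_G]}\frac{H_N-H}{H^2}\,dG^*\Big\}.$$

The same dyadic estimate shows that this is a bounded linear image, in supremum norm, of $(G_N^*-G^*,H_N-H)$. The map preserves continuity on $[x_0,b_G]$. This gives the bound on $\bar\xi_N$ and its compactness.

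On $[x_0,b_G]$, expansion of the logarithms gives

$$\log\frac{\hat G(x)}{G(x)}-\frac{\bar\xi_N(x)}{G(x)}=\int_{(x,b_G]}\frac{H_N-H}{H^2}\,d(G_N^*-G^*)+O(d_N^2+N^{-1}).$$

The integral is $o(a_N)$ uniformly in $x$, by (P). This proves (3.3). □

We now work in $\mathbb H=L^2([-1,\infty),(2+t)^{b-1}dt)$, complexified where necessary, with norm $\|\cdot\|$. Since $b>2$, it embeds continuously in $L^1$. Moreover,

$$\|h(S_I)\|^2\le\prod_{i\in I}(2+X_i)^b.$$

For $|z|<1$ and a sequence of weights $y$, define

$$Z_I(z,y)=h(S_I)\prod_{i\in I}y_i\prod_{i\in I^\circ}\{1-(1-z)y_i\},\qquad\hat f_z=\sum_{I\subset\{1,\dots,N\}}Z_I(z,\hat Y),$$

where $\hat Y_i=1/\hat G(X_i)$ for a recorded index and $\hat Y_i=0$ for a lost one. A lost index contributes the factor $0$ if it lies in $I$ and the factor $1$ if it lies in $I^\circ$. Thus $\hat f_z$ is a function of the recorded list, and $\hat f_0=\hat f$.

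Given $X$, the $Y_i$ are independent with mean $1$ and variance $r(X_i)$. Consequently

$$E[Z_I(z,Y)\mid X]=z^{|I^\circ|}h(S_I),\qquad E\big[|1-(1-z)Y_i|^2\mid X\big]=v_z(X_i), \tag{3.5}$$

where $v_z=|z|^2+|1-z|^2r$. Put

$$\Phi(z)=\sum_{\max I=0}z^{|I^\circ|}Eh(S_I).$$

There are $\binom{m+k-2}{k-2}$ sets with $\max I=0$ and $|I^\circ|=m$. Hence $\Phi(0)=f_0$ and $\|\Phi(z)\|\le C(1-|z|)^{1-k}$.

**Lemma 3.** Suppose that $W<\infty$. Let $\mathcal Z$ be a compact subset of the open unit disc on which $\varrho(v_z)<1$, and let $\omega$ be a probability measure on $\mathcal Z$. For sufficiently small $\delta$, uniformly on $\mathcal U_\delta$,

$$\int\|N^{-1}\hat f_z-\Phi(z)\|\,\omega(dz)=O_P(N^{-1/2}).$$

**Proof.** For $\eta>0$, let

$$\bar Z_I(z)=\|h(S_I)\|\prod_{i\in I}(Y_i+\eta Y_i^2)\prod_{i\in I^\circ}\big(|1-(1-z)Y_i|+2\eta Y_i^2\big).$$

We first show that, for small $\eta$ and $\delta$, there is a $\theta<1$ such that

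$$E\|Z_I(z,Y)\|^2+E\bar Z_I(z)\le C\theta^{|I^\circ|} \tag{3.6}$$

throughout $\mathcal Z$ and $\mathcal U_\delta$.

Start with $(P,G)$. Condition on $X$, and then use B to separate the $k$ sites of $I$ from the at most $k-1$ intervals forming $I^\circ$. This costs a factor at most $B^{2k}$. Each site of $I$ contributes at most $C\int(2+x)^b\,dF/G<\infty$. An interval of length $m$ contributes $e_m(v_z)$ to the first expectation, and at most $e_m(\sqrt{v_z}+2\eta/G)$ to the second.

By the Cauchy–Schwarz inequality, $\varrho(\sqrt{v_z})\le\varrho(v_z)^{1/2}<1$. Since $1/G\in L^1(F)$, Lemma 1(a) and compactness give (3.6) at $(P,G)$ for small $\eta$. Passing to a member of $\mathcal U_\delta$ multiplies these bounds by at most $(1+\delta)^{2|I^\circ|+2k}$. So (3.6) holds for small $\delta$.

Fix $I$ with $|I^\circ|=m$. The number of its translates inside $\{1,\dots,N\}$ differs from $N$ by at most $m+k$. By Lemma 1(b), the sum of the centred terms $Z_{I+i}(z,Y)$ over these translates has $L^2$ norm at most $C\sqrt{N(m+k)}\,\theta^{m/2}$. Summation over the sets with $\max I=0$ gives

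$$\Big\|N^{-1}\sum_{I\subset\{1,\dots,N\}}Z_I(z,Y)-\Phi(z)\Big\|_2\le CN^{-1/2}. \tag{3.7}$$

It remains to replace $Y$ by $\hat Y$. For a sequence $u$ with $0<\|u\|_\infty\le\eta/2$, the polynomial $\lambda\mapsto Z_I(z,Y+\lambda Y^2u)$ has norm at most $\bar Z_I(z)$ on the disc $|\lambda|\le\eta/\|u\|_\infty$. Let $Z_I'(z)u$ be its derivative at zero, which is linear in $u$. Cauchy's estimates give

$$\begin{aligned}\|Z_I'(z)u\|&\le C\|u\|_\infty\bar Z_I(z),\\ \|Z_I(z,Y+Y^2u)-Z_I(z,Y)-Z_I'(z)u\|&\le C\|u\|_\infty^2\bar Z_I(z).\end{aligned} \tag{3.8}$$

We have $\hat Y=Y+Y^2u$, where $u_i=0$ at lost indices and

$$u_i=\{G(X_i)-\hat G(X_i)\}\,G(X_i)/\hat G(X_i) \tag{3.9}$$

at recorded ones. By (3.2), $\|u\|_\infty=O(a_N)$. By (3.6), the variable $N^{-1}\sum_{I\subset\{1,\dots,N\}}\int\bar Z_I\,d\omega$ has bounded expectation. The lemma now follows from (3.7) and (3.8). □

Let $\mathbb H_0$ be the closed subspace of real functions in $\mathbb H$ that are constant on $[-1,ka_F)$ and vanish beyond $kb_F$. It contains $f_0$ and every $h(S_I)$.

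**Lemma 4.** We have $\mathcal L(f_0)=L_k$. For real $f$ with $\|f-f_0\|\le c$,

$$\|\mathcal L(f)-L_k\|_\infty\le C\|f-f_0\|,$$

with constants uniform on $\mathcal U_\delta$. The map $\mathcal L:\mathbb H_0\to C[0,1]$ is Hadamard differentiable at $f_0$, with derivative $\mathcal L'$.

**Proof.** Let $F_k$ be the df of $S$, and put $M(t)=\int_0^tf_0=E\min(S,t)$. By B and C, $F_k$ is continuous and strictly increasing on $[ka_F,kb_F]$. Integration by parts gives

$$k\mu L_k(p)-\{M(t)-(1-p)t\}=\int_{Q_k(p)}^t\{F_k(u)-p\}\,du\ge0, \tag{3.10}$$

so $\mathcal L(f_0)=L_k$.

Write $M_f(t)=\int_0^tf/\int_{-1}^0f$. Near $f_0$ we have $\|M_f-M\|_\infty\le C\|f-f_0\|$, and

$$\mathcal L(f)(p)=\sup_t\{M_f(t)-(1-p)t\}/M_f(\infty).$$

This yields the Lipschitz bound. The function $\mathcal L(f)$ is finite, convex and lower semicontinuous on $[0,1]$, and hence continuous.

Now let $f_j=f_0+\epsilon_jg_j$, where $\epsilon_j\downarrow0$ and $g_j\to e$ in $\mathbb H_0$. Then $(M_{f_j}-M)/\epsilon_j\to\dot M_e$ uniformly. By the definition of $\mathbb H_0$, the supremum may be restricted to $t\in[ka_F,kb_F]$.

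Take any $p_j\to p$, and let $t_j$ in this interval maximize $M_{f_j}(t)-(1-p_j)t$ to within $\epsilon_j^2$. The integral in (3.10) at $(p_j,t_j)$ tends to zero, so $t_j\to Q_k(p)$ in $[0,\infty]$. The quotient

$$\epsilon_j^{-1}\Big[\sup_t\{M_{f_j}(t)-(1-p_j)t\}-k\mu L_k(p_j)\Big]$$

lies between $\dot M_e(Q_k(p_j))+o(1)$ and $\dot M_e(t_j)+o(1)$. Since $\dot M_e$ is continuous on $[0,\infty]$, both bounds tend to $\dot M_e(Q_k(p))$. As $p_j$ was arbitrary, the convergence is uniform in $p$. The quotient rule completes the proof. □

**Proof of Theorem 2.** Take $z=0$, so that $v_z=r$ and (3.6)–(3.9) apply. For bounded $w$, put

$$\mathcal A_Nw=N^{-1}\sum_{I\subset\{1,\dots,N\}}Z_I'(0)\big(w(X_i)\big)_{i}.$$

This involves only the values of $w$ at recorded incomes. By (3.6) and the ergodic theorem, $N^{-1}\sum_{I\subset\{1,\dots,N\}}\bar Z_I(0)$ is a.s. bounded, and hence so are the norms of $\mathcal A_N$.

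Given $X$, the mean of $Y_i+\lambda Y_i^2w(X_i)$ is $1+\lambda w(X_i)/G(X_i)$. Only sets with $|I^\circ|\le1$ therefore contribute to the expected derivative, and they give the two sums defining $\mathcal Aw$. Thus $\mathcal A_Nw\to\mathcal Aw$ a.s. for each bounded $w$.

By (3.2), (3.8) and (3.9), in both modes,

$$N^{-1}\hat f=N^{-1}\sum_{I\subset\{1,\dots,N\}}Z_I(0,Y)-\mathcal A_N(\hat G-G)+o(a_N).$$

We claim that $\mathcal A_N(\hat G-G)=\mathcal A\bar\xi_N+o(a_N)$. Split both functions at $x_0\in(a_F,b_G)$. For the parts on $[x_0,b_G]$, the claim follows from (3.3) and (P). On functions supported in $[0,x_0)$, both $\|\mathcal A\|$ and $\limsup_N\|\mathcal A_N\|$ are a.s. at most

$$C\sum_{\max I=0}E\Big[\bar Z_I(0)\,1\Big\{\min_{i\in I\cup I^\circ}X_i<x_0\Big\}\Big].$$

This tends to zero as $x_0\downarrow a_F$, by dominated convergence. The $O(a_N)$ bounds of Lemma 2 do not depend on $x_0$, so the claim follows.

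By (3.6), the sum of $\|Z_I(0,Y)\|$ over the sets with $\min I\le0<\max I$ is a.s. finite. Therefore, in both modes,

$$N^{-1}\hat f-f_0=N^{-1}\sum_{i=1}^N\zeta_i+o(a_N)\quad\text{in }\mathbb H_0. \tag{3.11}$$

The $\zeta_i$ are centred by (3.5), square integrable by (3.6), and adapted to $\mathcal F_i=\sigma((X_j,T_j),j\le i)$. For a set with $\max I=0$ and $|I^\circ|=m$, Lemma 1(b) gives

$$\sum_{j\ge1}\big\|E[Z_{I+j}(0,Y)\mid\mathcal F_0]-EZ_I(0,Y)\big\|_2\le C(m+k)\theta^{m/2}.$$

These bounds are summable over $I$, and the same lemma handles the bounded term $\mathcal A\xi_j$. Hence (F3) applies.

Together with (3.11) and the Gaussian LIL, (F3) shows that $(N^{-1}\hat f-f_0)/a_N$ converges weakly in the first mode and is a.s. relatively compact in the second. Lemma 4 now gives

$$\hat L_k-L_k=N^{-1}\sum_{i\le N}\mathcal L'\zeta_i+o(a_N)$$

in both modes. Take $\mathbb L=\mathcal L'\Gamma$ and $\mathbb L_i=\mathcal L'\Gamma_i$. □

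**Proof of Theorem 4.** If $\rho=1$, replace $G$ by $G/\{1+\delta(1-G)\}$. Its odds are $(1+\delta)r$, so it is permitted in $\mathcal U_\delta$ and has growth rate $1+\delta$. We may thus assume $\rho>1$ and keep $G$ fixed. We construct two laws with marginal $F$ whose Lorenz curves are far apart and whose records are hard to distinguish.

*Step 1: words and thinning.* A *word* is a finite sequence of incomes. Finite signed measures on words are multiplied by concatenation. The unit $\mathbf 1$ is the point mass at the empty word $\emptyset$. Write $[y]$ for the point mass at the one-letter word $y$, and regard $F$ and $F_G(dy)=G(y)F(dy)$ as measures on one-letter words.

Let $D$ be the thinning operator, which independently replaces each $[y]$ by

$$G(y)[y]+(1-G(y))\mathbf 1.$$

It is a Markov kernel, and it is multiplicative for concatenation.

For $s\in(0,1)$, put

$$U=\mathbf 1+\sum_{l\ge1}s^lP_l,\qquad\pi_0=(1-s)\sum_{l\ge1}s^{l-1}P_l.$$

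Let $U_m$ be the restriction of $DU$ to words of length $m$. Splitting the original word at its $(m+1)$th retained letter and applying B twice, we obtain

$$sB^{-2}\,U_mF_GU_{m'}\le U_{m+m'+1}\le B^2\,U_mF_GU_{m'}. \tag{3.12}$$

Since $U_0$ is a finite positive multiple of $\mathbf 1$, it follows that $c^{m+1}F_G^m\le U_m\le C^{m+1}F_G^m$.

Let $q=\min(r,\Lambda)$ for a constant $\Lambda>0$, and set

$$V_m=\int\prod_{i=1}^mq(y_i)r(y_i)\,U_m(dy).$$

These numbers are positive, and they are finite because $rG=1-G$. By the definition of $D$, for $0<x<1$,

$$\sum_{m\ge0}x^mV_m=1+\sum_{l\ge1}s^le_l\big((1-G)(1+xq)\big). \tag{3.13}$$

As $x\uparrow1$ and $\Lambda\uparrow\infty$, the function $(1-G)(1+xq)$ increases to $(1-G)(1+r)=r$. Since $\rho>1$, Lemma 1(a) lets us fix $\Lambda$, $x<1$ and $s<1$ so that (3.13) diverges. We also take $s$ close enough to one that

$$(1+\delta)^{-1}<s+(1-s)/B,\qquad s+(1-s)B<1+\delta. \tag{3.14}$$

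By (3.12), $V_{m+m'+1}\ge cV_mV_{m'}$. Fekete's lemma, applied to $cV_{m-1}$, shows that $\lim V_m^{1/m}$ exists. By the divergence of (3.13), it is at least $1/x$. Hence, for some $\vartheta>1$,

$$V_m\ge\vartheta^m\quad\text{for all large }m. \tag{3.15}$$

*Step 2: a perturbation that thinning conceals.* Put

$$\lambda^*(dy)=\prod_{i=1}^m\{-q(y_i)\}\,U_m(dy).$$

Obtain $\lambda$ from $\lambda^*$ by replacing each $[y]$ with $G(y)^{-1}[y]-r(y)\mathbf 1$. Since $D$ maps this expression to $[y]$,

$$D\lambda=\lambda^*,\qquad\lambda(\{\emptyset\})=V_m.$$

The measure $\lambda$ is carried by words of length $l\le m$. On each such length its density with respect to $F^l$ is bounded by $C^m$, because $G^{-1}F_G=F$ and $\int r\,dF_G\le1$.

Fix a nonzero signed measure $\phi$ on one-letter words, with total mass zero and $|\phi|\le F$. Let

$$\sigma=\phi^{k-1}\lambda\,\phi.$$

It has mass zero on each length. As $P_l\ge B^{-l}F^l$, there is a $C_1>1$ such that $|\sigma|\le C_1^m\pi_0$ for all $m\ge1$.

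For a signed measure $\beta$ and a finite positive measure $\pi$ dominating it, write $\chi(\beta\mid\pi)=\int(d\beta/d\pi)^2d\pi$. This quantity decreases when $\pi$ increases. It is multiplicative for product measures and, by Jensen's inequality, does not increase when a Markov kernel is applied to both arguments. It is therefore submultiplicative for concatenation.

By B, $\pi_0\ge cF^{k-1}UF$, and so $D\pi_0\ge c(DF)^{k-1}(DU)(DF)$. Consequently,

$$\chi(D\sigma\mid D\pi_0)\le C_2\,\chi(D\phi\mid DF)^k\,\chi(\lambda^*\mid DU)\le C_2\int\prod_iq(y_i)^2\,U_m(dy)\le C_2V_m.$$

Now choose

$$m=\Big\lfloor\frac{\log N}{4\log C_1}\Big\rfloor,\qquad t_N=(20C_2NV_m)^{-1/2},\qquad\pi_1=\pi_0+t_N\sigma.$$

Then $|\pi_1-\pi_0|\le\varepsilon_N\pi_0$ with $\varepsilon_N=O(N^{-1/4})$. For large $N$, $\pi_1$ is thus a probability measure with the same length distribution as $\pi_0$. By (3.15), there is a $\kappa_0\in(0,1/2)$ such that, for large $N$,

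$$\chi(D\pi_1-D\pi_0\mid D\pi_0)\le\frac1{20N},\qquad t_NV_m\ge N^{-\kappa_0}. \tag{3.16}$$

*Step 3: two stationary laws in the neighbourhood.* Cut each link between consecutive integers independently with probability $1-s$. Fill the resulting pieces independently, using $\pi_i$ conditioned on the length of the piece. This defines stationary laws $P^{(i)}$, $i=0,1$.

Given $j$ cuts inside $\{1,\dots,l\}$, the $P^{(0)}$-law of this block is within factors $B^{\pm j}$ of $P_l$. Averaging over the cuts gives

$$\{s+(1-s)/B\}^lP_l\le P_l^{(0)}\le\{s+(1-s)B\}^lP_l.$$

At most $l$ pieces meet the block, so $P_l^{(1)}$ is within factors $(1\pm\varepsilon_N)^l$ of $P_l^{(0)}$. By (3.14), both laws satisfy the density bounds defining $\mathcal U_\delta$ for large $N$.

To check A and B, fix $j\ge1$. Let $w^-$ be the part up to site $0$ of the piece containing $0$. Let $w^+$ be the part from site $j$ onwards of the piece containing $j$. The earlier and later pieces form two i.i.d. families, independent of each other and of $(w^-,w^+)$. It therefore suffices to bound the dependence between $w^-$ and $w^+$.

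Their lengths are independent. Under $P^{(0)}$, given the lengths, they are with probability $s^j$ two blocks of the original process at distance $j$. Otherwise they are independent blocks with the same marginals. Their mixing coefficient is thus at most $\alpha(j)$, and their joint law is within factors $B^{\pm1}$ of the product of its marginals.

Passing to $P^{(1)}$ changes their joint law by a factor between $(1-\varepsilon_N)^2$ and $(1+\varepsilon_N)^2$, since at most two pieces are involved. So B holds with constant $2B$ for large $N$, and $\alpha^{(1)}(j)\le\alpha(j)+C\varepsilon_N$.

We also have $\alpha^{(1)}(j)\le Cs^{j/2}$, with $C$ independent of $N$. Indeed, forcing a cut midway between $0$ and $j$ makes $w^-$ and $w^+$ independent, and it leaves them unchanged if that interval already has a cut on each side of the midpoint. Use this bound for large $j$, and the previous one for the finitely many remaining $j$. Then A holds with constant $2K$ for large $N$, and both pairs $(P^{(i)},G)$ belong to $\mathcal U_\delta$.

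*Step 4: separation of the Lorenz curves.* Integrating out the first or the last letter of a word annihilates $\sigma$, and $\sigma$ charges no word shorter than $k$. A block of $k$ sites is therefore affected only when it is exactly one piece. Hence

$$P_k^{(1)}-P_k^{(0)}=(1-s)\,t_NV_m\,\phi^{\otimes k}.$$

Since $k\ge2$, both laws have marginal $F$. By (3.10), $E\min(S,t)=\inf_p\{k\mu L_k(p)+(1-p)t\}$. Writing $\Delta_N=\|L_k(P^{(1)})-L_k(P^{(0)})\|_\infty$, we deduce that

$$k\mu\,\Delta_N\ge(1-s)\,t_NV_m\,\sup_{t\ge0}\Big|\int\min(y,t)\,\phi^{*k}(dy)\Big|,$$

where $*$ denotes convolution. The measure $\phi^{*k}$ has mass zero, and it is nonzero because its Fourier transform is the $k$th power of that of $\phi$. The supremum is thus a positive constant. By (3.16), $\Delta_N\ge cN^{-\kappa_0}$.

*Step 5: testing.* Reveal the thinned remainder, from site $1$ onwards, of the piece containing site $1$, together with the next $2N$ thinned pieces. The latter are i.i.d. with law $D\pi_i$ and independent of the former. By (3.16), the total variation distance between the two laws of these data is at most

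$$\varepsilon_N+\tfrac12\big\{(1+1/(20N))^{2N}-1\big\}^{1/2}<\tfrac14$$

for large $N$. Adding the recorded thresholds does not increase the distance. Given the retained incomes, they are independent with dfs $G(\min(\cdot,X_j^*))/G(X_j^*)$ under both laws.

Let $n(N')$ be the number of records among the first $N'$ indices. By Lemma 1(b) and Chebyshev's inequality, under both laws,

$$n(N)\le1.2\gamma N\quad\text{and}\quad n(2N)\ge1.8\gamma N \tag{3.17}$$

with probability $1-o(1)$. On this event, the revealed data contain the first $j$ records for every $j\le1.8\gamma N$. For large $N$, the two laws of the first $j$ records are therefore at total variation distance at most $1/2$.

Fix an estimator. Let $E_j^i$ be the event that its value on the first $j$ records is at distance at least $\Delta_N/2$ from $L_k(P^{(i)})$. At least one of $E_j^0,E_j^1$ always occurs. Hence

$$\Pr\nolimits_0(E_j^0)+\Pr\nolimits_1(E_j^1)\ge\tfrac12,\qquad j\le1.8\gamma N.$$

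On the event (3.17), $n(N')$ takes every integer value in $[1.2\gamma N,1.8\gamma N]$ as $N'$ runs from $N$ to $2N$. It follows that

$$\sum_{i=0}^1\sum_{N'=N}^{2N}\Pr\nolimits_i\big(E^i_{n(N')}\big)\ge(0.3\gamma-o(1))N.$$

Thus, for every large $N$, there are $i$ and $N'\in[N,2N]$ for which the error is at least $cN^{-\kappa_0}$ with probability at least $\gamma/10$. No rate $N^{-\kappa}$ with $\kappa_0<\kappa<1/2$ is attainable. □

**Proof of Theorem 5.** Successive conditioning on the past gives

$$\varrho(v_z)\le|z|^2+\bar\rho\,|1-z|^2.$$

The right side is less than one on the open disc $\mathcal O$ with real diameter $\big((\bar\rho-1)/(\bar\rho+1),\,1\big)$.

Choose $\beta$ with $\bar\rho<\beta<1/(2\kappa)$. For $0<\tau<1$, let $\psi(w)=(w+\tau)/(1+\tau w)$. This automorphism of the unit disc sends $-\tau$ to $0$. It maps the circle $|w|=\tau^\beta$ to a circle $\mathcal Z$ symmetric about the real axis, with leftmost point

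$$\frac{\tau-\tau^\beta}{1-\tau^{1+\beta}}\longrightarrow\frac{\beta-1}{\beta+1}\qquad(\tau\uparrow1).$$

We may therefore fix $\tau$ so that $\mathcal Z\subset\mathcal O$.

Let $\hat\Psi_j$ and $\Psi_j$ be the Taylor coefficients at zero of $\hat f_{\psi(w)}$ and $\Phi(\psi(w))$. They are real elements of $\mathbb H$. Cauchy's formula, the growth bound on $\Phi$ and Lemma 3 give, uniformly on $\mathcal U_\delta$ for small $\delta$,

$$\|\Psi_j\|\le C(j+1)^{k-1},\qquad\sup_{j\ge0}\tau^{\beta j}\|N^{-1}\hat\Psi_j-\Psi_j\|=O_P(N^{-1/2}).$$

Put

$$j_n=\Big\lfloor\frac{\log n}{2\beta\log(1/\tau)}\Big\rfloor,\qquad\tilde f=\sum_{j\le j_n}(-\tau)^j\hat\Psi_j.$$

This is a function of the recorded list. We have $f_0=\sum_j(-\tau)^j\Psi_j$ and $n/N=\gamma+O(d_N)$. Since $\beta>1$,

$$\|N^{-1}\tilde f-f_0\|=O_P\big(N^{-1/2}\tau^{(1-\beta)j_n}+j_n^{k-1}\tau^{j_n}\big)=O_P\big(N^{-1/(2\beta)}(\log N)^{k-1}\big).$$

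By Lemma 4, the estimator $\mathcal L(\tilde f)$, set to zero where undefined, attains the rate $N^{-\kappa}$. □
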